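\documentclass[english,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,bm,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The price of universal inference in order selection for finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split likelihood ratio tests, applied in sequence, give a lower confidence bound for the order of a finite mixture that is valid at every sample size, without regularity conditions. We prove a converse of the same generality. For every class of components and $n$ independent observations from any finite mixture $f_0$ of that class, the level $\alpha$ test of at most $g$ components has power at most $\alpha+C(1+n\D_g)/g$. Here $\D_g$ is the Kullback--Leibler divergence from $f_0$ to the null model and $C$ is a large absolute constant. The bound holds for every estimator in the numerator, including $f_0$ itself, and for averages over any number of splits. An example shows that the resulting requirement $n\D_g\gtrsim g$ is sharp. Consider normal mixtures in a fixed dimension, with $k$ components of comparable weights, covariance eigenvalues in a fixed range, and neighboring means a large fixed distance apart. For these, the split tests need at least a constant multiple of $k^2$ observations to certify the order, whereas the optimal sample size among all valid confidence bounds is of order $k\log k$. The proof rests on a distribution-free theorem about overfitting by sparse reweightings of a mixture.
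\end{abstract}

\section{Introduction}

Let $\mathcal K$ be a class of probability density functions (PDFs) with respect to a $\sigma$-finite measure on a space $\mathbb X$, and write $[g]=\{1,\dots,g\}$. The mixtures of at most $g$ components from $\mathcal K$ form the class
\[
\M_g=\Big\{\sum_{z=1}^g\pi_zf_z:\ \pi_z\ge0,\ \sum_{z=1}^g\pi_z=1,\ f_z\in\mathcal K\Big\}.
\]
We are given an independent and identically distributed (IID) sample $\X_n=(X_i)_{i=1}^n$ from some $f_0\in\M=\bigcup_g\M_g$. The order $g_0$ is the least $g$ for which the hypothesis $\mathrm H_g:f_0\in\M_g$ is true.

Building on \citet{WRB}, \citet{NFM} study the following sequential testing procedure (STP).
\begin{enumerate}
\item Fix $\alpha\in(0,1)$ and a valid $p$-value $P_g$ for each $\mathrm H_g$.
\item Examine $g=1,2,\dots$ in turn, and report the first index $\hat g_n$ at which $P_g>\alpha$.
\end{enumerate}
They prove that
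\begin{equation}\label{eq:conf}
\PP_{f_0}(g_0\ge\hat g_n)\ge1-\alpha\quad\text{for all }f_0\in\M,
\end{equation}
and they take their $p$-values from the Split and Swapped likelihood ratio statistics of universal inference. These require no assumptions on $\mathcal K$ for validity, and are shown to be consistent under regularity conditions. In their simulations, however, power falls quickly with the order. For well separated bivariate normal components and $n=2000$, the STP reaches $g_0=5$ in at least $92\%$ of runs. It reaches $g_0=10$ in at most $29\%$, although the Bayesian information criterion does so in $92\%$. Their framework leaves several things free to be improved: the alternative model, its estimator, the split, and the number of splits that are averaged.

In this paper we bound what all of these choices together can achieve. Put
\[
\D(f_0,f)=\int f_0\log\frac{f_0}{f},\qquad \D_g=\inf_{f\in\M_g}\D(f_0,f).
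\]
Pinsker's inequality limits any level $\alpha$ test of $\mathrm H_g$ to power $\alpha+(n\D_g/2)^{1/2}$, so every test needs $n\D_g\gtrsim1$. We show that the STP with any of the above choices obeys
\begin{equation}\label{eq:intro}
\PP_{f_0}(\hat g_n>g)\le\alpha+C\,\frac{1+n\D_g}{g},
\end{equation}
where $C$ is an absolute constant. For large $g$ it therefore needs $n\D_g\gtrsim g$. Inequality \eqref{eq:intro} holds at each $f_0\in\M$, for each $\mathcal K$ and each $n$. We then show that the factor $g$ is sharp, and that other valid tests can avoid all but a logarithm of it for separated normal mixtures.

Losses of power in universal inference have been studied by \citet{Dunn} for a normal mean, and by \citet{SD}, \citet{TD} and \citet{Tak} in regular models. In particular, it is known from \citet{SD} and \citet{TD} that nuisance parameters are costly, because the maximized null likelihood overfits. This is the closest precedent for \eqref{eq:intro}, and it suggests a cost proportional to $g$. But the suggestion relies on Wilks' theorem, and mixtures need not overfit in proportion to their number of parameters. For example, for normal location mixtures with bounded means, the likelihood ratio at a finite mixture stays bounded in probability even when arbitrarily many components are fitted \citep{ZV}. Our proof has to show that, whenever $\M_g$ overfits little, its unused components suffice to match the likelihood of $f_0$.

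For mixtures, the sharpest analysis that we know is that of \citet{ShiD}. They prove that the split test of homogeneity in a contaminated normal model has the same detection rate as the classical likelihood ratio test. That problem has one null component, so the dependence on $g$ does not arise. \citet{LRR} prove that the universal $e$-value is in general inadmissible. \citet{PR} point out that it vanishes when the null likelihood is unbounded, and construct a test that dominates the split test. Neither of these results gives a sample size requirement in terms of the order when the likelihood is bounded. To our knowledge, no bound such as \eqref{eq:intro} was previously known.

Outside of universal inference, one-sided confidence statements about the order go back to \citet{Don}, whose neighborhood method we use as a benchmark. \citet{GN} determine minimax error rates for estimating the order of a normal location mixture whose means are very close together. Our normal examples lie in the opposite regime, where the statistical problem is easy and the difficulty comes from the test.

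The paper is organized as follows. Section 2 states the power bound, and Section 3 gives the overfitting results behind it. Section 4 treats normal mixtures. Section 5 shows that the bound is sharp and derives a ceiling on $\hat g_n$. Section 6 concludes, and the longer proofs are collected in the Appendix.

\section{The power of universal order tests}

For a nonempty $S\subseteq[n]$, write $\X_S=(X_i)_{i\in S}$ and
\[
L_f(\X_S)=\prod_{i\in S}f(X_i),\qquad \tilde L_g(\X_S)=\sup_{f\in\M_g}L_f(\X_S).
\]
We call $V_g$ a \emph{universal statistic} for $\mathrm H_g$ if it has one of two forms.
\begin{description}
\item[(U1)] $V_g=\sum_{j=1}^J\lambda_jL_{\hat f_j}(\X_{S_j})/\tilde L_g(\X_{S_j})$. Here the nonempty sets $S_j\subseteq[n]$ and the weights $\lambda_j\ge0$, which sum to one, are fixed. Each $\hat f_j$ is any PDF that depends measurably on the observations outside $S_j$.
\item[(U2)] $V_g=q(\X_n)/\tilde L_g(\X_n)$, where $q$ is any PDF on $\mathbb X^n$.
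\end{description}
The associated $p$-value is $\min\{1,1/V_g\}$. A \emph{universal STP} is one that uses such a $p$-value for every $g$. If a supremum is not measurable, the probabilities below may be read as outer probabilities.

The Split and Swapped statistics are of form (U1), with $J=1$ and $J=2$. So are the aggregated statistics of \citet[Sec.~5.3]{NFM}, including the average over all splits. Splits that are drawn independently of the data are covered by conditioning. Form (U2) includes Bayesian marginal likelihoods and products of predictive densities. In both forms, the numerator may be chosen with knowledge of $f_0$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $\mathcal K$, $f_0\in\M$, $g,n\in\mathbb N$ and $\alpha\in(0,1)$, every universal statistic satisfies
\[
\PP_{f_0}(V_g\ge1/\alpha)\le\alpha+C\,\frac{1+n\D_g}{g}.
\]
In particular, every universal STP satisfies \eqref{eq:intro}.
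\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Thus, power $\alpha+\eta$ requires $n\D_g\ge\eta g/C-1$. To certify one more component, the STP must collect evidence in proportion to the number that it has already certified. Since $C$ does not depend on $\alpha$, the same limit applies to the consistent procedure with levels $\alpha_n\to0$ of \citet[Cor.~1]{NFM}.

\section{Overfitting via sparse reweighting}

To prove Theorem \ref{thm:main}, we need members of $\M_g$ with large likelihood. As nothing is assumed about $\mathcal K$, we can only change the weights of components that are already at hand. The next theorem shows that this can be done sparsely, in a direction that is correlated with the sample. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and we put $b=2^{-18}$.

\begin{thm}\label{thm:sparse}
There are absolute constants $c,C>0$ with the following property. Let $\bar f$ be a mixture of PDFs $f_1,\dots,f_N$, let $m$ be a power of two, and let $X_1,\dots,X_n$ be IID from any distribution under which $\bar f(X_1)>0$ almost surely. With probability at least $1-Ce^{-cm}$, there exist $\tau\ge0$ and a mixture $h$ of at most $m$ of the $f_z$, such that the vector $u$ with entries $u_i=h(X_i)/\bar f(X_i)-1$ satisfies
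\begin{equation}\label{eq:u}
\|u\|_\infty\le\tau,\qquad\|u\|^2\le\tau^2m,\qquad\sum_{i=1}^nu_i\ge b\tau m.
\end{equation}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Neither $N$ nor $n$ enters the bounds, and the data need not come from $\bar f$. The scale $\tau$ is not controlled, but every value of it is useful. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, \eqref{eq:u} implies that
\begin{equation}\label{eq:gain}
L_h(\X_n)\ge e^{b\tau m/2}L_{\bar f}(\X_n)\quad\text{if }\tau\le b/2.
\end{equation}
So for small $\tau$, a mixture of $m$ components fits at least as well as $\bar f$. For large $\tau$, a partial step from $\bar f$ towards $h$ raises the log-likelihood by a constant multiple of $m$.

We apply this both to $f_0\in\M$ and to an approximation $f_*\in\M_g$. Fix a representation of each, with at most $g$ components for $f_*$. Let $\mathcal F\subseteq\M_g$ consist of the mixtures of at most $g$ of the components that occur in these two representations. Let $\varphi(r)=r-1-\log r\ge0$.

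\begin{thm}\label{thm:dich}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathbb B_n$ be the set of $\mathbf x\in\mathbb X^n$ such that $f_0(x_i)f_*(x_i)>0$ for all $i$,
\[
\sum_{i=1}^n\varphi\Big(\frac{f_*(x_i)}{f_0(x_i)}\Big)\le c_1g,\quad\text{and}\quad
\max_{f\in\mathcal F}L_f(\mathbf x)<\min\big\{L_{f_0}(\mathbf x),\,e^{c_1g}L_{f_*}(\mathbf x)\big\}.
\]
Then $Q^n(\mathbb B_n)\le C_1e^{-c_1g}$ for every $n$ and every probability measure $Q$ on $\mathbb X$.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

In words, if $f_*$ is close to $f_0$ on the sample, then the null model either matches the likelihood of $f_0$ or exceeds that of $f_*$ by a factor exponential in $g$. Because $Q$ is arbitrary, we can take it to be the fitted numerator $\hat f_j$. This is what allows Theorem \ref{thm:main} to hold for any number of splits.

\section{Normal mixture models}

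Fix $d\in\mathbb N$ and $\Lambda\ge1$. Let $\mathcal K$ consist of the normal PDFs $\phi(\cdot;\mu,\Sigma)$ on $\mathbb R^d$ for which the eigenvalues of $\Sigma$ lie in $[1,\Lambda]$. For $k\ge2$, let $\mathcal S_k(\Delta)$ be the class of $k$ component mixtures such that all weights lie in $[1/(2k),2/k]$, and the distance from each mean to the nearest other mean lies in $[\Delta,2\Delta]$.

As a competitor to the universal tests, we use the method of \citet{Don} with a distance that is sensitive to sets of small probability. For distributions $F$ and $F'$, put
\[
\rho(F,F')=\sup_B\big|F(B)^{1/2}-F'(B)^{1/2}\big|,
\]
where $B$ ranges over closed Euclidean balls. Let $F_f$ be the distribution with PDF $f$, and let $F_n$ be the empirical distribution. Define
\begin{equation}\label{eq:ball}
T_g=\inf_{f\in\M_g}\rho(F_f,F_n),\qquad P_g^{\circ}=\min\big\{1,\,8(2n+1)^{d+1}e^{-nT_g^2/4}\big\}.
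\end{equation}
These quantities do not involve $k$ or $\Delta$.

\begin{thm}\label{thm:normal}
There is a $\Delta_0=\Delta_0(d,\Lambda)$, and for each $\Delta\ge\Delta_0$ a constant $K=K(d,\Lambda,\Delta)$, such that the following hold for all $k\ge2$, $f_0\in\mathcal S_k(\Delta)$ and $\alpha\in(0,1)$.
\begin{description}
\item[(a)] For every universal STP and every integer $1\le j\le k/2$,
\[
\PP_{f_0}(\hat g_n>k-j)\le\alpha+K\Big(\frac1k+\frac{nj}{k^2}\Big).
\]
\item[(b)] The STP with $p$-values \eqref{eq:ball} satisfies \eqref{eq:conf} on the whole of $\M$. It has $\PP_{f_0}(\hat g_n=k)\ge1-\alpha$ whenever $n\ge Kk\log(k/\alpha)$.
\item[(c)] Every estimator $\hat g_n$ that satisfies \eqref{eq:conf} has
\[
\PP_{f_0}(\hat g_n\ge k)\le\alpha+\{k(1-1/k)^n\}^{-1/2}.
\]
\end{description}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Parts (b) and (c) use standard tools. For fixed $\alpha<1/2$ and $k\to\infty$, they show that the optimal sample size for certifying all $k$ components is of order $k\log k$. Part (a) shows that a universal STP needs at least a constant multiple of $k^2$. When $n$ is of order $k\log k$, it misses at least $j$ components with probability at least $1-\alpha-o(1)$, for any $j=o(k/\log k)$. The theorem and its proof are unchanged if the means are confined to a compact set that contains those of $f_0$, as in the consistency theorem of \citet{NFM}.

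\section{Extensions}

\subsection{Sharpness of the bound}

The requirement $n\D_g\gtrsim g$ cannot be strengthened in general, even by a logarithmic factor.

\begin{thm}\label{thm:sharp}
Let $\mathbb X=[k]$ with $k\ge2$, let $\mathcal K$ consist of $f_z(x)=\frac12\one\{x=z\}+\frac1{2k}$ for $z\in[k]$, and let $f_0$ be uniform. Then $g_0=k$ and $1/(6k)\le\D_{k-1}\le1/(3k)$. There is an estimator in $\M$, which does not use $f_0$, such that the STP with Split tests on two equal halves satisfies
\[
\PP_{f_0}(\hat g_n\ge k)\ge1-\frac{440\,k}{n\D_{k-1}}
\]
for all even $n\ge160k\log(1/\alpha)$.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{A square-root ceiling}

Theorem \ref{thm:main} does not require $g$ to be close to $g_0$. It can therefore be combined with approximation bounds to limit $\hat g_n$ itself. The bound on $\D_g$ below uses Maurey's sampling argument; see \citet{LB} for related inequalities.

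\begin{cor}\label{cor:ceiling}
Suppose that the members of $\mathcal K$ are positive, and that $\int(f-f')^2/f'\le\kappa$ for all $f,f'\in\mathcal K$. Then, for every $f_0\in\M$ and every universal STP,
\[
\PP_{f_0}(\hat g_n>g)\le\alpha+C\Big(\frac1g+\frac{\kappa n}{g^2}\Big).
\]
\end{cor}
\begin{proof}
Draw $Z_1,\dots,Z_g$ independently according to the weights of $f_0$, and put $f=g^{-1}\sum_jf_{Z_j}$. By convexity,
\[
\D(f_0,f)\le\int\frac{(f-f_0)^2}{f}\le\frac1g\sum_{j=1}^g\int\frac{(f-f_0)^2}{f_{Z_j}}.
\]
If $Z$ is a further independent draw, then pointwise
\[
\E\{(f-f_0)^2\mid Z_j\}=\frac{(f_{Z_j}-f_0)^2+(g-1)\E(f_Z-f_0)^2}{g^2}\le\frac{\E\{(f_Z-f_{Z_j})^2\mid Z_j\}}{g}.
\]
Hence $\D_g\le\kappa/g$, and Theorem \ref{thm:main} applies.
\end{proof}

For bounded $\kappa$, a universal STP thus certifies only $O(\sqrt n)$ components, apart from an event of probability close to $\alpha$. Other valid bounds can exceed this by a power of $n$. To see this, let $4$ divide $k$, let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and take $\mathcal K=\{\phi(\cdot;e_z,I):z\in[k]\}$. Then $\kappa=e^2-1$.

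Under weights $\pi$, an observation has mean $\pi$ and covariance $\Sigma\preceq2I$. The statistic $W=\{n(n-1)\}^{-1}\sum_{i\ne j}X_i^\top X_j$ has mean $\|\pi\|^2$ and variance
\[
\frac{4\pi^\top\Sigma\pi}{n}+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{8\|\pi\|^2}{n}+\frac{16k}{n^2}.
\]
We have $\|\pi\|^2\ge4/k$ under $\mathrm H_{k/4}$, and $\|\pi\|^2=1/k$ under equal weights. By Chebyshev's inequality, the test that rejects when $W\le2/k$ errs with probability at most $8k/n+16k^3/n^2$ in either case. Let $n$ be a sufficiently large multiple of $k^{3/2}$, and report $k/4+1$ on rejection and $1$ otherwise. This rule satisfies \eqref{eq:conf}. Under equal weights, it certifies a number of components of order $n^{2/3}$ with probability at least $1-\alpha$.

\section{Conclusions}

We have shown that, for large $g$, a universal statistic needs $n\D_g\gtrsim g$ to have appreciable power against $\mathrm H_g$, whatever the component class and the true finite mixture. The cause lies in the maximized null likelihood. Richer alternatives, better estimators and derandomization therefore cannot remove it. For the separated normal mixtures of Section 4, the loss relative to the best valid procedure is at least of order $k/\log k$.

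The constant in Theorem \ref{thm:main} is very large, and we have not tried to reduce it. Our results describe growth with the order, and do not give useful numerical bounds at $g_0=10$. They concern the statistics (U1) and (U2) with threshold $1/\alpha$. They do not cover bootstrap calibration or the test of \citet{PR}, and it would be interesting to know whether the latter also pays a factor of $g$. Finally, \eqref{eq:ball} is a statistical benchmark, and we make no claim about the cost of computing it.

\section*{Appendix}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\one$ is a vector of ones. We prove Theorems \ref{thm:sparse} and \ref{thm:dich} first, and deduce Theorem \ref{thm:main} from them.

\subsection*{Proof of Theorem \ref{thm:sparse}}

By enlarging $C$, we may assume that $m\ge2^{16}$. We use the double sample device of Vapnik and Chervonenkis. Draw $2n$ IID points $x_1,\dots,x_{2n}$. Independently, draw $\epsilon$ uniformly from the vectors in $\{-1,1\}^{2n}$ with $\one^\top\epsilon=0$. The points with $\epsilon_i=1$ form an IID sample of size $n$. It therefore suffices to fix the $x_i$, with $\bar f(x_i)>0$, and to prove the probability bound over $\epsilon$.

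We need two known facts. Firstly, by \citet[Thm.~3.1]{ACW}, if $G$ is convex and $\ell$-Lipschitz, then for all $t>0$,
\begin{equation}\label{eq:conc}
\PP\{|G(\epsilon)-\E G(\epsilon)|\ge t\}\le2\exp(-ct^2/\ell^2).
\end{equation}
Secondly, let $\zeta$ be standard normal in a Euclidean space, and let $\hat y$ be its projection onto a polytope. Then $\E\zeta^\top\hat y$ is the expected dimension of the smallest face that contains $\hat y$. This is Stein's identity, since the projection is Lipschitz and, near almost every point, agrees with the projection onto the affine hull of that face (cf.\ \citealp{MW}).

\begin{lem}\label{lem:corr}
Let $\mathbb U\subseteq\one^\perp\subset\mathbb R^{2n}$ be a subspace of dimension $j\ge2^{11}$, and let $T:\mathbb U\to\mathbb R^N$ be linear with $\|Ty\|\le\|y\|$. With probability at least $1-2e^{-cj}$, there is a $y\in\mathbb U$ with
\[
\|y\|\le\sqrt j,\qquad\|y\|_\infty\le8,\qquad\|Ty\|_\infty\le8,\qquad\epsilon^\top y\ge j/16.
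\]
\end{lem}
\begin{proof}
Let $\mathbb Y=\{y\in\mathbb U:\|y\|_\infty\le8,\ \|Ty\|_\infty\le8\}$ and
\[
G(v)=\max\{v^\top y:y\in\mathbb Y,\ \|y\|\le\sqrt j\}.
\]
This function is convex and $\sqrt j$-Lipschitz. By \eqref{eq:conc}, it suffices to show that $\E G(\epsilon)\ge j/8$.

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathbb U$ and $\one^\perp$. Let $\xi$ be standard normal in $\mathbb R^{2n}$, put $\zeta=\Pi\xi$, and let $\hat y$ be the projection of $\zeta$ onto $\mathbb Y$. As $0\in\mathbb Y$, we have $\|T\hat y\|\le\|\hat y\|\le\|\zeta\|$. Hence at most $\|\zeta\|^2/32$ of the constraints that define $\mathbb Y$ are active at $\hat y$, and Stein's identity gives $\E\zeta^\top\hat y\ge31j/32$.

Shrinking $\hat y$ to have norm at most $\sqrt j$ moves it by at most $|\|\zeta\|^2-j|/\sqrt j$, a quantity with second moment $2$. By the Cauchy--Schwarz inequality,
\[
\E G(\xi)\ge31j/32-\sqrt{2j}\ge15j/16.
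\]

Now realize $\epsilon$ by setting $\epsilon_i=1$ at the $n$ largest coordinates of $\xi$. Then $\epsilon^\top\xi\ge\sum_{i=1}^n|\xi_{2i}-\xi_{2i-1}|$, so that $\E\epsilon^\top\xi\ge n$. The vector $v=\Pi_0\xi-\epsilon/2$ satisfies
\[
\E\|v\|^2\le(2n-1)-n+n/2\le\tfrac34(2n-1).
\]
It is exchangeable and orthogonal to $\one$, so $\E vv^\top$ is a multiple of $\Pi_0$. Thus $\E\|\Pi v\|^2\le3j/4$. Since $G(\xi)\le G(\epsilon)/2+\sqrt j\,\|\Pi v\|$ and $\sqrt3/2<7/8$, we obtain $\E G(\epsilon)\ge j/8$.
\end{proof}

For a probability vector $w\in\mathbb R^N$, define the $2n\times N$ matrix $A(w)$ and the vector $u(w)$ by
\[
A(w)_{iz}=w_zf_z(x_i)/\bar f(x_i),\qquad u(w)=A(w)\one-\one.
\]
If $a_z\ge-1$ for all $z$ and $w^\top a=0$, then $w^a=(w_z(1+a_z))_{z=1}^N$ is again a probability vector. Its support is contained in that of $w$, and
\begin{equation}\label{eq:update}
u(w^a)=u(w)+A(w)a,\qquad A(w^a)=A(w)\operatorname{diag}(\one+a).
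\end{equation}
For a power of two $M\ge m$, let $s_M(w)$ be the $(M/16)$th largest singular value of $A(w)$, taken to be zero if the rank is less than $M/16$. Let $\mathbb W(M,\tau)$ be the set of probability vectors $w$ with at most $M$ nonzero entries, such that
\[
\one^\top u(w)=0,\qquad\|u(w)\|_\infty\le\tau,\qquad\|u(w)\|\le\tau\sqrt M.
\]
These sets increase with $\tau$. The next lemma halves the number of components by passing to a vertex of a polytope, as in Carath\'eodory's theorem and the rounding argument of \citet{BF}.

\begin{lem}\label{lem:half}
If $w\in\mathbb W(M,\tau)$ and $8s_M(w)\le\tau$, then for every value of $\epsilon$ there is a $w'\in\mathbb W(M/2,2\tau)$ with $\epsilon^\top u(w')=\epsilon^\top u(w)$.
\end{lem}
\begin{proof}
Let $I$ be the support of $w$. If $|I|\le M/2$, take $w'=w$. Otherwise, regard $A=A(w)$ as a map on $\mathbb R^I$. Let $\mathbb L$ be the space of $a\in\mathbb R^I$ that are orthogonal to the leading $M/16$ right singular vectors of $A$ and satisfy
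\[
w^\top a=\one^\top a=\one^\top Aa=\epsilon^\top Aa=0.
\]
Then $\dim\mathbb L\ge|I|-M/16-4$, and $\|Aa\|\le\tau\|a\|/8$ on $\mathbb L$. Let $a$ be a vertex of the nonempty compact polytope
\[
\{a\in\mathbb L:\ -1\le a_z\le7\text{ for }z\in I,\ \|Aa\|_\infty\le\tau\}.
\]
If $\tau=0$, the constraints on $Aa$ hold throughout $\mathbb L$, and we omit them.

The numbers $1+a_z$ lie in $[0,8]$ and sum to $|I|\le M$. So at most $M/8$ of them equal $8$, and $\|a\|^2=\sum_z(1+a_z)^2-|I|\le7M$. It follows that $\|Aa\|^2\le\tau^2M/8$, and hence at most $M/8$ of the constraints on $Aa$ are active.

A vertex has at least $\dim\mathbb L$ active constraints. Therefore $a_z=-1$ for at least $|I|-5M/16-4$ indices, and $w'=w^a$ has at most $5M/16+4\le M/2$ nonzero entries. By \eqref{eq:update}, $\|u(w')\|_\infty\le2\tau$ and
\[
\|u(w')\|\le(1+8^{-1/2})\tau\sqrt M\le2\tau\sqrt{M/2}.
\]
The inner products of $u$ with $\one$ and $\epsilon$ are unchanged.
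\end{proof}

We now choose the number of components at which to create correlation with $\epsilon$. Let $M\ge m$ be the \emph{smallest} power of two for which some $w$ satisfies
\begin{equation}\label{eq:level}
w\in\mathbb W(M,8s_M(w)).
\end{equation}
Such an $M$ exists, because the weights of $\bar f$ have $u=0$ and so satisfy \eqref{eq:level} whenever $M\ge N$. Fix a $w$ as in \eqref{eq:level}, and put $\sigma=8s_M(w)$ and $A=A(w)$. None of these choices depends on $\epsilon$. We claim that, with probability at least $1-4e^{-cM}$, there is a $w^{(0)}$ with
\begin{equation}\label{eq:start}
w^{(0)}\in\mathbb W(M,2\sigma),\qquad8s_M(w^{(0)})\le2\sigma,\qquad\epsilon^\top u(w^{(0)})\ge2^{-16}\sigma M.
\end{equation}

If $\sigma=0$, take $w^{(0)}=w$. Otherwise, put $j=M/32$. In the span of the leading $2j$ right singular vectors of $A$, choose a subspace $\mathbb E$ of dimension $j$ on which $w^\top a=\one^\top Aa=0$. On $\mathbb E$ we have $\|Aa\|\ge\sigma\|a\|/8$. Hence Lemma \ref{lem:corr} applies with $\mathbb U=A\mathbb E$ and $T=(\sigma/8)(A|_{\mathbb E})^{-1}$.

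Given the resulting $y$, put $a=Ty/8$ and $w^{(0)}=w^a$. Then $\|a\|_\infty\le1$ and $Aa=\sigma y/64$, so the first two parts of \eqref{eq:start} follow from \eqref{eq:update}. Also, $\epsilon^\top Aa\ge2^{-15}\sigma M$. Since $\|u(w)\|\le\sigma\sqrt M$, inequality \eqref{eq:conc} gives $\epsilon^\top u(w)\ge-2^{-16}\sigma M$ with probability at least $1-2e^{-cM}$. This proves the claim.

Starting from $w^{(0)}$, apply Lemma \ref{lem:half} repeatedly to obtain $w^{(r)}\in\mathbb W(2^{-r}M,2^{r+1}\sigma)$, until $2^{-r}M=m$. The hypothesis of the lemma holds for $r=0$ by \eqref{eq:start}. If it failed for some $r\ge1$, then $8s_{2^{-r}M}(w^{(r)})>2^{r+1}\sigma$. In that case $w^{(r)}$ would satisfy \eqref{eq:level} with $2^{-r}M$ in place of $M$, which contradicts minimality.

We end with $w'\in\mathbb W(m,\tau)$, where $\tau=2\sigma M/m$ and $\epsilon^\top u(w')\ge2^{-17}\tau m$. Because $\one^\top u(w')=0$,
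\[
\sum_{i:\epsilon_i=1}u(w')_i=\tfrac12\epsilon^\top u(w')\ge b\tau m.
\]
Thus $h=\sum_zw'_zf_z$ satisfies \eqref{eq:u}, as required.

\subsection*{Proof of Theorem \ref{thm:dich}}

We begin with an elementary inequality. There is an absolute $C_0$ such that, if $r>0$, $|u|,|v|\le1/8$, $y\ge r/4$ and $|y-1|\le2|r-1|+|u|+|v|$, then
\begin{equation}\label{eq:elem}
\varphi(y)\le C_0\{\varphi(r)+u^2+v^2\}.
\end{equation}
Indeed, if $|r-1|\le1/8$, then $|y-1|\le1/2$, so $\varphi(y)\le(y-1)^2$, while $\varphi(r)\ge(r-1)^2/3$. If $|r-1|>1/8$, then $\varphi(y)\le2r+4+\log(4/r)$, while $\varphi(r)\ge c(1+r+|\log r|)$.

Put $\delta=\min\{b/4,b/(6C_0)\}$, and take $c_1\le\delta^2/4$. We may assume that $g\ge2$. We may also assume that $f_0f_*>0$ almost surely under $Q$, because conditioning $Q$ on this set can only increase $Q^n(\mathbb B_n)$, and there is nothing to prove if the set is null. Let $m$ be the largest power of two with $2m\le g$. Then $m>g/4$, and so
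\begin{equation}\label{eq:c1}
c_1g\le\delta^2m\le b\delta m/2.
\end{equation}
Apply Theorem \ref{thm:sparse} to $f_0$ and to $f_*$. With probability at least $1-Ce^{-cg}$, we obtain triples $(h_0,\tau_0,u^0)$ and $(h_*,\tau_*,u^*)$ that satisfy \eqref{eq:u}. We show that the sample then lies outside $\mathbb B_n$. Put $r_i=f_*(X_i)/f_0(X_i)$. We may suppose that $\sum_i\varphi(r_i)\le c_1g$.

\emph{Case 1: $\tau_0\le b/2$.} Then $h_0\in\mathcal F$, and $L_{h_0}\ge L_{f_0}$ by \eqref{eq:gain}.

\emph{Case 2: $\tau_*\ge\delta$.} The mixture $f=f_*+(\delta/\tau_*)(h_*-f_*)$ uses only the components of $f_*$, so it belongs to $\mathcal F$. Relative to $f_*$, it satisfies \eqref{eq:u} with $\tau=\delta$. By \eqref{eq:gain} and \eqref{eq:c1}, $L_f\ge e^{c_1g}L_{f_*}$.

\emph{Case 3: $\tau_0>b/2$ and $\tau_*<\delta$.} Here \eqref{eq:gain} gives $L_{h_*}\ge L_{f_*}$. Put $t=\delta/\tau_0\le1/2$ and $f=(1-t)h_*+th_0$. This mixture has at most $2m\le g$ components, so it belongs to $\mathcal F$. The vector $v=tu^0$ satisfies \eqref{eq:u} with $\tau=\delta$. Write
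\[
r_i'=\frac{h_*(X_i)}{f_0(X_i)}=r_i(1+u_i^*),\qquad y_i=\frac{f(X_i)}{f_0(X_i)}=1+(1-t)(r_i'-1)+v_i.
\]
Then $y_i\ge(1-t)r_i'\ge r_i/4$ and $|y_i-1|\le2|r_i-1|+|u_i^*|+|v_i|$. By \eqref{eq:elem} and $r_i'-1\ge\log r_i'$,
\[
\log y_i=y_i-1-\varphi(y_i)\ge(1-t)\log r_i'+v_i-C_0\{\varphi(r_i)+(u_i^*)^2+v_i^2\}.
\]
Summing over $i$ and using \eqref{eq:c1}, we obtain
\[
L_f\ge L_{f_*}^{1-t}L_{f_0}^{t}\exp(b\delta m-3C_0\delta^2m)\ge e^{c_1g}\min\{L_{f_0},L_{f_*}\}.
\]
In each case the sample lies outside $\mathbb B_n$. Decreasing $c_1$ if necessary completes the proof.

\subsection*{Proof of Theorem \ref{thm:main}}

We may assume that $\D_g<\infty$ and, by enlarging $C$, that $g$ exceeds any given absolute constant. Fix $f_*\in\M_g$ with $D=\D(f_0,f_*)<\infty$. It suffices to prove the bound with $D$ in place of $\D_g$. For any event $\mathsf A$, the data processing inequality gives $nD\ge\PP_{f_0}(\mathsf A)\log\{1/\PP_{f_*}(\mathsf A)\}-\log2$. Hence
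\begin{equation}\label{eq:fano}
\PP_{f_*}(\mathsf A)\le e^{-c_1g/2}\quad\text{implies}\quad\PP_{f_0}(\mathsf A)\le\frac{2(1+nD)}{c_1g}.
\end{equation}
Let $\mathsf G$ be the event that $f_0f_*>0$ at every observation and $\sum_{i=1}^n\varphi(f_*(X_i)/f_0(X_i))\le c_1g$. Under $f_0$, positivity holds almost surely, and each summand has mean at most $D$. So $\PP_{f_0}(\mathsf G^{\complement})\le nD/(c_1g)$.

Suppose that $V_g$ has form (U1). Since $\varphi\ge0$, on $\mathsf G$ the same bound on the sum holds for every subsample. The definition of $\mathbb B_{|S|}$ and the inequality $\tilde L_g\ge L_{f_*}$ then give, for all $S$ simultaneously,
\[
\frac1{\tilde L_g(\X_S)}\le\frac1{L_{f_0}(\X_S)}+\frac{e^{-c_1g}+\one\{\X_S\in\mathbb B_{|S|}\}}{L_{f_*}(\X_S)}.
\]
Therefore $V_g\le E_0+E_*$ on $\mathsf G$, where
\[
E_0=\sum_j\lambda_j\frac{L_{\hat f_j}(\X_{S_j})}{L_{f_0}(\X_{S_j})},\qquad
E_*=\sum_j\lambda_j\frac{L_{\hat f_j}(\X_{S_j})}{L_{f_*}(\X_{S_j})}\big(e^{-c_1g}+\one\{\X_{S_j}\in\mathbb B_{|S_j|}\}\big),
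\]
and terms with a zero denominator are set to zero.

In the $j$th term of each sum, condition on the observations outside $S_j$. This shows that $\E_{f_0}E_0\le1$, and thus
\[
\PP_{f_0}(E_0\ge1/\alpha-1/g)\le\alpha+2/g.
\]
The same conditioning under $f_*$, with Theorem \ref{thm:dich} applied to the distribution $Q$ with PDF $\hat f_j$, shows that $\E_{f_*}E_*\le(1+C_1)e^{-c_1g}$. For large $g$, we therefore have $\PP_{f_*}(E_*>1/g)\le e^{-c_1g/2}$. By \eqref{eq:fano},
\[
\PP_{f_0}(V_g\ge1/\alpha)\le\frac{nD}{c_1g}+\alpha+\frac2g+\frac{2(1+nD)}{c_1g},
\]
which is of the required form.

Suppose now that $V_g$ has form (U2). The event $\mathsf A=\{L_{f_0}(\X_n)>e^{c_1g}L_{f_*}(\X_n)\}$ has $\PP_{f_*}(\mathsf A)\le e^{-c_1g}$, so \eqref{eq:fano} applies to it. If $\mathsf G$ occurs, $\mathsf A$ does not, and $\X_n\notin\mathbb B_n$, then $V_g\le q(\X_n)/L_{f_0}(\X_n)$. This ratio has mean at most one under $f_0$. Hence
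\[
\PP_{f_0}(V_g\ge1/\alpha)\le\alpha+\frac{nD}{c_1g}+\frac{2(1+nD)}{c_1g}+C_1e^{-c_1g}.
\]
Finally, $\hat g_n>g$ implies $V_g\ge1/\alpha$, which gives \eqref{eq:intro}.

\subsection*{Proof of Theorem \ref{thm:normal}}

(a) Join two components of $f_0$ if their means are at most $2\Delta$ apart. This graph has no isolated vertex. In a proper two-coloring of a spanning forest, one color is used at least $k/2$ times, and each vertex has a neighbor of the other color. Delete $j$ components of the more frequent color, and give the weight of each to such a neighbor.

The divergence between neighboring components is at most $d\Lambda+2\Delta^2$. By joint convexity of the divergence,
\[
\D_{k-j}\le(2j/k)(d\Lambda+2\Delta^2).
\]
Now apply Theorem \ref{thm:main} with $g=k-j\ge k/2$.

(b) Consider a class of sets with shatter function $\mathrm S$, and a sample from $F$. The relative deviation inequalities \citep[Thm.~5.1]{BBL} state that each of
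\[
\sup_B\frac{F(B)-F_n(B)}{F(B)^{1/2}}\qquad\text{and}\qquad\sup_B\frac{F_n(B)-F(B)}{F_n(B)^{1/2}}
\]
exceeds $t$ with probability at most $4\mathrm S(2n)e^{-nt^2/4}$. Balls have Vapnik--Chervonenkis dimension $d+1$, and $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$. Thus
\[
\PP\{\rho(F,F_n)\ge t_\alpha\}\le\alpha,\qquad t_\alpha^2=\frac4n\log\frac{8(2n+1)^{d+1}}{\alpha}.
\]
Note that $P_g^\circ\le\alpha$ exactly when $T_g\ge t_\alpha$. For any $f_0\in\M$, on the event $\rho(F_{f_0},F_n)<t_\alpha$ no true hypothesis is rejected. This proves \eqref{eq:conf}.

Let $\gamma=\gamma(d,\Lambda)>0$ be the infimum of the probability that a member of $\mathcal K$ gives to a closed unit ball containing its mean. We claim that, for large $\Delta$,
\begin{equation}\label{eq:sep}
\rho(F_f,F_{f_0})^2\ge\gamma/(8k)\quad\text{for all }f\in\M_{k-1}\text{ and }f_0\in\mathcal S_k(\Delta).
\end{equation}
Below, $K_1,K_2,K_3$ depend only on $(d,\Lambda)$. A component gives probability at most $K_1e^{-r^2/K_1}$ to a unit ball whose center is at distance $r$ from its mean. Tile $\mathbb R^d$ by cubes of diameter one. For $\Delta\ge2$, each cube contains at most one mean of $f_0$. Summing over the cubes, $F_{f_0}(B)\le K_2/k$ for every unit ball $B$.

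Suppose that $f$ violates \eqref{eq:sep}. Then $F_f(B)\le K_3/k$ for every unit ball. So the components of $f$ with means in any one cube have total weight at most $K_3/(\gamma k)$. The $k$ open balls of radius $\Delta/2$ about the means of $f_0$ are disjoint, and hence one of them contains no mean of $f$. Let $B$ be the unit ball with the same center.

Summing over the cubes again gives $F_f(B)\le\omega(\Delta)/k$, where the function $\omega$ depends only on $(d,\Lambda)$ and tends to zero. Choose $\Delta_0\ge2$ so that $\omega(\Delta)\le\gamma/8$ for $\Delta\ge\Delta_0$. Since $F_{f_0}(B)\ge\gamma/(2k)$, the ball $B$ shows that \eqref{eq:sep} holds, a contradiction.

For a suitable $K$, the condition $n\ge Kk\log(k/\alpha)$ implies that $4t_\alpha^2\le\gamma/(8k)$. On the event $\rho(F_{f_0},F_n)<t_\alpha$, the triangle inequality and \eqref{eq:sep} give $T_g\ge t_\alpha$ for all $g<k$. Hence $\hat g_n=k$ on this event.

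(c) Generate the sample together with its component labels. Let $I_z$ indicate that label $z$ never occurs, and put $R=\sum_zI_z$. By convexity,
\[
\nu=\E R=\sum_z(1-\pi_z)^n\ge k(1-1/k)^n.
\]
Since $1-\pi_z-\pi_{z'}\le(1-\pi_z)(1-\pi_{z'})$, the indicators are negatively correlated, and $\operatorname{Var}R\le\nu$. Given $I_z=1$, the sample is IID from a member of $\M_{k-1}$. For $\mathsf A=\{\hat g_n\ge k\}$, property \eqref{eq:conf} therefore gives $\E(R\one_{\mathsf A})\le\alpha\nu$. Consequently,
\[
\nu\,\PP_{f_0}(\mathsf A)\le\alpha\nu+\E|R-\nu|\le\alpha\nu+\sqrt\nu,
\]
as required.

\subsection*{Proof of Theorem \ref{thm:sharp}}

Here $\M$ is the set of probability vectors whose entries are all at least $1/(2k)$, and $\M_{k-1}$ is the subset on which some entry equals $1/(2k)$. We have $\D(f_0,f)=k^{-1}\sum_x\varphi(kf(x))$. Hence
\[
\varphi(1/2)\le k\D_{k-1}\le\varphi(1/2)+\varphi(3/2),
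\]
which gives the stated bounds on $\D_{k-1}$.

Let $n_1=n/2$, and let $p_1$ and $p_2$ be the empirical probability vectors of the two halves. Take $\hat f$ to be the Euclidean projection of $p_2$ onto the convex set $\M$, so that $\|\hat f-f_0\|\le\|p_2-f_0\|$. For $g<k$, the Split statistic satisfies
\[
\log V_g\ge n_1\inf_{f\in\M_{k-1}}\D(p_1,f)-Y,\qquad Y=n_1\D(p_1,\hat f)\le2kn_1\|p_1-\hat f\|^2.
\]
Since $\E\|p_i-f_0\|^2\le1/n_1$, we have $\E Y\le8k$. Also, all entries of $p_1$ are at least $3/(4k)$, except with probability at most $16k^2/n_1$. In that case, because the divergence dominates the squared Hellinger distance,
\[
\D(p_1,f)\ge\big(\sqrt{3/4}-\sqrt{1/2}\big)^2/k\ge1/(40k)\quad\text{for all }f\in\M_{k-1}.
\]
Further, $Y\le n_1/(80k)$, except with probability at most $640k^2/n_1$. Outside these two exceptional events, $\log V_g\ge n_1/(80k)\ge\log(1/\alpha)$ for every $g<k$. Their total probability is at most $1312k^2/n\le440k/(n\D_{k-1})$, which completes the proof.

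\end{document}
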